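\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\um}{\underline{m}}
\newcommand{\Ex}{\mathbb{E}}

\title{Skipping the Rejection Chains:\\ Envy Degree and the Time to Learn a Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching market learns in rounds, and in one round each participant can try only one partner. We ask how many rounds a central platform needs to find a stable matching of $N$ agents and $K\ge N$ arms. The arms' preferences are known, while each agent's utilities are separated by a minimum gap $\Delta$ and are observed through subgaussian rewards. Uniform exploration takes about $K/\Delta^2$ rounds, and learning along deferred acceptance must wait for its rejection chains. We give a deterministic algorithm that needs $\tilde O(K+d/\Delta^2)$ rounds and polylogarithmically many batches, where the \emph{envy degree} $d$ is the largest number of proposals that any participant makes or receives in arm-proposing deferred acceptance. For utilities in $[0,1]$ the bound is $\tilde O(d/\Delta^2)$, which is optimal up to logarithmic factors in the worst case over balanced markets of envy degree $d\ge 2$. The proof rests on an entropy inequality for fractional matchings. We also show that, for unbounded utilities, a polynomial additive term is unavoidable: with noise-free rewards, $K=N$, and a given bound $3\le d\le N^{1/3}$, the worst-case number of rounds is $\tilde\Theta(dN^{1/3})$.
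\end{abstract}

\section{Introduction}

In many two-sided markets, one side (the agents) discovers what it likes only by being matched, while the other side (the arms) has preferences that are known in advance. Freelancers, for instance, learn the value of a client by working for that client, whereas clients may rank freelancers by their records. The platform would like to reach a \emph{stable} matching \citep{gs}, in which no agent and arm would rather be with each other. A large literature models this as a bandit problem \citep{das,liu}.

\citet{hrz} observed that most pairs are irrelevant to stability. A matching $m$ can be blocked only by a pair in its \emph{envy-set} $ES(m)$, where the arm prefers the agent to its own partner. Their AE arm-DA algorithm runs arm-proposing deferred acceptance (DA) and samples only when an agent must choose between two proposals. It finds the arm-optimal stable matching $\um$ with $\tilde O(|ES(\um)|/\Delta^2)$ samples, against $\tilde O(NK/\Delta^2)$ for uniform sampling.

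Participants, however, experience the number of \emph{rounds} for which the market stays unstable, and a whole matching can be sampled in each round. If every participant belongs to at most $d$ pairs of the envy-set, then $\um$ can be verified in $\tilde O(d/\Delta^2)$ rounds. Can it be found as quickly? The difficulty is that the envy-set depends on the unknown preferences. The next example shows that both obvious approaches can be slower by a factor of order $N$.

\begin{example}\label{ex:chain}
Consider $2n$ agents and $2n$ arms, where the arms' lists begin as follows:
\[
b_i: a_i\succ a_{i+1}\quad(i<n),\qquad\quad b_n: a_1,\qquad\quad b_i: a_i\succ a_1\quad(i>n).
\]
Suppose that $a_i$ ranks $b_i$ last for each $i<n$. Then $b_n$ displaces $b_1$, which displaces $b_2$, and so on until $b_{n-1}$ reaches $a_n$. Nobody makes or receives more than two proposals. Still, AE arm-DA must perform $n-1$ comparisons one after another. Sampling the first two entries of every list in advance is no faster, because $a_1$ appears in more than $n$ of them.
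\end{example}

In a general market, long chains and popular agents are interleaved, and the route of a chain depends on comparisons that have not yet been made.

\paragraph{Our contributions.}
We show that the platform never has to follow these chains. Let the \emph{envy degree} $d^*$ be the largest number of proposals that a participant makes or receives in arm-proposing DA.

Our main result is the \emph{pivot arm-DA} algorithm. Without knowing $d^*$ or $\Delta$, it finds $\um$ in $\tilde O(K+d^*/\Delta^2)$ rounds and polylogarithmically many batches (Theorem~\ref{thm:main}). When utilities lie in $[0,1]$, the additive term disappears, so the envy degree replaces $K$ in the standard bound. The same holds for the number of unstable rounds and for regret relative to $\um$ (Corollary~\ref{cor:bounded}). The bound on rounds is optimal up to logarithmic factors in the worst case over balanced markets (Theorem~\ref{thm:lb}).

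The algorithm is based on a structural result. Call a pair a \emph{pivot} once its agent knows which of her candidate arms are better than it and which are worse. Whatever the current pivots are, we can compute $O(d\log N)$ new ones per agent that cover a seventh of the non-pivot pairs of \emph{every} stable matching of envy degree at most $d$ (Theorem~\ref{thm:hit}). This follows from an entropy inequality (Lemma~\ref{lem:entropy}).

We then ask whether the additive term can be removed when utilities are unbounded. It cannot. With noise-free rewards, $K=N$, and a given bound $d^*\le d$, where $3\le d\le N^{1/3}$, the worst-case number of rounds is $dN^{1/3}$ up to a factor $O(\log^{1/3}N)$ (Theorems~\ref{thm:shadow} and~\ref{thm:cube}). Verification takes only $d$ rounds in this setting. Table~\ref{tab:results} collects the bounds.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{lllll}
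 & \textbf{Uniform DA} & \textbf{AE arm-DA} & \textbf{This paper} & \textbf{Lower bound}\\
\toprule
Noisy & $\tilde O(K/\Delta^2)$ & $\tilde O(|ES(\um)|/\Delta^2)$ & $\tilde O(d/\Delta^2)$ (Cor.~\ref{cor:bounded}) & $\Omega(d/\Delta^2)$ (Thm.~\ref{thm:lb})\\
\midrule
Noise-free & $K$ & $|ES(\um)|$ & $\tilde O(dK^{1/3})$ (Thm.~\ref{thm:shadow}) & $\Omega(dN^{1/3})$ (Thm.~\ref{thm:cube})\\
\bottomrule
\end{tabular}
\caption{Rounds needed to find a stable matching when $d^*\le d$. Utilities lie in $[0,1]$ in the first row. The lower bounds are worst-case bounds for $K=N$. The first requires $2\le d\le N$ and $\Delta\le 1/N$, and the second requires $3\le d\le N^{1/3}$.}
\label{tab:results}
\end{table}

\subsection{Related Works}

\paragraph{Stable matching markets.}
When one side's preferences are known, letting that side propose minimizes the total number of exact interviews or comparisons \citep{rastegari,bampis}. Section~\ref{sec:exact} studies the parallel version of this question. \citet{babaioff} obtain polylogarithmically many interview rounds for the different goal of interim stability, in random markets whose participants are ex-ante equivalent. With known preferences, fast parallel and distributed algorithms have been given for exact and approximate stability, respectively \citep{fmp,or}. Our structural result builds on the linear programming theory of stable matchings \citep{rrv,ts}, and our final step adapts the super-stability algorithm of \citet{irving}.

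\paragraph{Bandit learning in matching markets.}
For general markets, the known regret bounds include $O(K\log T/\Delta^2)$ \citep{zhang,kongli} and $O(N^2\log T/\Delta^2+K\log T/\Delta)$ \citep{kwl}. \citet{agd25,agd26} count rounds in pure exploration, and we borrow their use of edge colorings to schedule samples. These works target the agent-optimal stable matching, which is a more demanding goal than ours. For the goal of reaching any stable matching, \citet{basu} allows uncertainty on both sides and replaces $\Delta$ by a larger admissible gap, while retaining the factor $K$. \citet{pagare} attain the optimal total number of samples as the error probability tends to zero, under one-sided uncertainty and a unique stable matching. To our knowledge, no earlier non-asymptotic guarantee improves on $N/\Delta^2$ rounds for all balanced markets of constant envy degree.

\section{Preliminary}

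We use $\tilde O$ and $\tilde\Theta$ to hide factors that are polylogarithmic in $K$, $1/\Delta$, and the inverse error probability.

\paragraph{Problem setup.}
There are $N$ agents and $K$ arms, with $2\le N\le K$. Each arm has a known, strict, nonempty list of acceptable agents. Complete lists, as in \citet{hrz}, are a special case. An \emph{edge} is a pair $e=(a,b)$ with $a$ on the list of $b$. Agent $a$ has an unknown utility $\mu_{a,b}$ for each arm $b$, also written $\mu_e$, and prefers any arm to being unmatched. The \emph{minimum gap} is $\Delta=\min_a\min_{b\ne b'}|\mu_{a,b}-\mu_{a,b'}|>0$.

\paragraph{Stable matching.}
We view a matching $m$ as a set of disjoint edges and write $m(a)$ for the partner of $a$. An edge \emph{blocks} $m$ if each of its endpoints is unmatched or prefers the other endpoint to its partner. A matching with no blocking edge is \emph{stable}. Arm-proposing DA returns the stable matching $\um$ that is best for every arm, whatever the order of proposals \citep{gs,mw}.

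\paragraph{Rewards and rounds.}
In a \emph{round}, the platform chooses any matching and observes one reward for each of its edges. Rewards are independent, and a reward $X$ of edge $e$ satisfies $\Ex\exp(\theta(X-\mu_e))\le\exp(\theta^2/2)$ for all real $\theta$. A \emph{batch} is a sequence of rounds that is fixed before any of its rewards is seen. By K\H{o}nig's theorem, a bipartite graph of maximum degree $D$ is a union of $D$ matchings, so all its edges can be sampled once in $D$ rounds.

\paragraph{Envy degree.}
It is convenient to add all matched pairs to the envy-set.

\begin{definition}
The \emph{envy graph} $Y(m)$ consists of the edges of $m$ and the edges $(a,b)$ such that $b$ is unmatched or prefers $a$ to its partner. Its maximum degree is denoted by $\deg(m)$. The \emph{envy degree} of the market is $d^*=\deg(\um)$.
\end{definition}

Let $E_d$ consist of the first $d$ edges on every arm's list (the whole list, if it is shorter). Three facts follow directly from the definitions and from arm-optimality.
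\begin{itemize}
\item[(F1)] A matching $m$ is stable if and only if, for each $(a,b)\in Y(m)$, agent $a$ is matched and $\mu_{a,m(a)}\ge\mu_{a,b}$.
\item[(F2)] The proposals of arm-proposing DA are exactly $Y(\um)$. Moreover, $Y(\um)\subseteq Y(m)$, and so $d^*\le\deg(m)$, for every stable $m$.
\item[(F3)] If $\deg(m)\le d$, then $Y(m)\subseteq E_d$.
\end{itemize}
Arms have degree at most $d$ in $E_d$, but agents can have degree as large as $K$.

\section{Pivots: Hitting All Low-Envy Stable Matchings}\label{sec:pivots}

We first set the noise aside and ask which ordinal information is worth acquiring. Fix $d$, write $E=E_d$, and let $E(a)$ be the set of edges of $E$ at agent $a$.

\begin{definition}
A set $Z\subseteq E$ is a set of \emph{pivots} if each $e\in Z\cap E(a)$ has been correctly compared with every other edge of $E(a)$. The pivots split $E(a)$ into \emph{blocks}: each pivot forms its own block, and two non-pivots share a block when no pivot lies between them in $a$'s preference. For $e,f\in E(a)$, we write $f\sqsupseteq e$ if $f$ lies in the block of $e$ or in a better block.
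\end{definition}

The platform knows the blocks and their order. For $x\in\mathbb R_{\ge0}^E$ and a participant $v$, let $x(v)$ be the total mass of the edges at $v$. For $e=(a,b)\in E$, define
\[
q_e=1-\sum_{a'\succ_b a}x_{(a',b)},\qquad\qquad t_e=\sum_{f\sqsupseteq e}x_f .
\]
If $x$ is the average of a random matching, then $q_e$ is the probability that $b$ gets as far as $a$ on its list, and $t_e$ is the probability that $a$ is matched in the block of $e$ or better. Let $P$ be the polytope of all $x\ge0$ such that $x(v)\le1$ for every participant $v$ and
\begin{equation}\label{eq:P}
q_e\le t_e,\qquad\qquad \sum_{f\sqsupseteq e}q_f\le d\,t_e\qquad\qquad\text{for all }e\in E .
\end{equation}
The first inequality is the usual stability constraint, with blocks treated as ties. The second expresses the bound on the envy degree.

\begin{lemma}\label{lem:inP}
The indicator vector of every stable matching $m$ with $\deg(m)\le d$ lies in $P$.
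\end{lemma}

\begin{proof}
By (F3), $m\subseteq E$. Both $q_e$ and $t_e$ lie in $\{0,1\}$, and $q_e=1$ exactly when $e\in Y(m)$. Thus (F1) gives $q_e\le t_e$. If $t_e=0$, then $q_f\le t_f\le t_e=0$ for all $f\sqsupseteq e$. If $t_e=1$, the second inequality holds because an agent has at most $d$ edges in $Y(m)$.
\end{proof}

When preferences are fully known, a fractional stable matching has $q_e=t_e$ on its support \citep{rrv}. This identity underlies the interval representation of \citet{ts}. It fails for partial information, but the next lemma shows that it survives on a logarithmic scale, however large the blocks are. Let $U(x)=\sum_{e\notin Z}x_e$ be the mass on non-pivots.

\begin{lemma}[Entropy inequality]\label{lem:entropy}
Every $x\in P$ satisfies
\[
\sum_{e\notin Z:\ x_e>0}x_e\ln\frac{t_e}{q_e}\ \le\ U(x).
\]
\end{lemma}

\begin{proof}
Note that $x_e\le q_e\le t_e\le 1$ for all $e$. Let $F(z)=z+z\ln(1/z)$ on $[0,1]$, with $F(0)=0$. Then $F$ is concave, $F(1)=1$, $F(z)\ge z$, and $F'(z)=\ln(1/z)$.

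For a block $B$, let $x_B$ be its mass and let $t_B$ be the common value of $t_e$ on $B$. The following sums telescope, along the list of an arm $b$ and along the blocks of an agent $a$:
\begin{align*}
\sum_{e\text{ at }b}\big[F(q_e)-F(q_e-x_e)\big]&=1-F(1-x(b))\le x(b),\\
\sum_{B\text{ of }a}\big[F(t_B)-F(t_B-x_B)\big]&=F(x(a))\ge x(a).
\end{align*}
Since $\sum_b x(b)=\sum_a x(a)$, we obtain
\begin{equation}\label{eq:telescope}
\sum_{e\in E}\big[F(q_e)-F(q_e-x_e)\big]\ \le\ \sum_{B}\big[F(t_B)-F(t_B-x_B)\big].
\end{equation}
If $e$ is a pivot, then $\{e\}$ is a block. By concavity and $q_e\le t_e$, its term on the left is at least its term on the right. Hence \eqref{eq:telescope} remains true when all pivots are deleted from both sides. Terms of zero mass vanish and can be deleted as well.

By concavity, each remaining term on the left is at least $x_eF'(q_e)=x_e\ln(1/q_e)$. Concavity and $F(0)=0$ also give $F(t_B-x_B)\ge(1-x_B/t_B)F(t_B)$, so each remaining term on the right is at most $x_B(1+\ln(1/t_B))$. Therefore
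\[
\sum_{e\notin Z:\ x_e>0}x_e\ln\frac1{q_e}\ \le\ \sum_{e\notin Z:\ x_e>0}x_e\Big(1+\ln\frac1{t_e}\Big),
\]
which is the claim.
\end{proof}

Thus much of the unresolved mass lies on edges where $q_e$ is comparable to $t_e$. The degree constraint allows few such edges at any agent. A minimax argument then makes the choice of these edges independent of $x$. Let $\lambda=\lceil\log_2(4N)\rceil$.

\begin{theorem}\label{thm:hit}
Given $d$, the arms' lists, the pivots $Z$ and their blocks, one can compute in polynomial time a set $S\subseteq E\setminus Z$ with at most $128d\lambda$ edges at each agent, such that
\[
|m\cap S|\ \ge\ \tfrac17\,|m\setminus Z|\qquad\text{for every stable matching $m$ with }\deg(m)\le d .
\]
\end{theorem}

\begin{proof}
If $P$ is empty, there is no such matching by Lemma~\ref{lem:inP}, and we take $S=\emptyset$. Otherwise we proceed in three steps.

\emph{A good set for one point.} For $x\in P$, let
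\[
S(x)=\big\{e\in E\setminus Z:\ q_e\ge t_e/8\ \text{ and }\ t_e>1/(4N)\big\}.
\]
Fix an agent and $j\in\{0,\dots,\lambda-1\}$, and consider her edges $f\in S(x)$ with $t_f\in(2^{-j-1},2^{-j}]$. Each has $q_f>2^{-j-4}$. Applying \eqref{eq:P} to one of them that lies in the worst block shows that their values $q_f$ sum to at most $d2^{-j}$. So there are at most $16d$ of them, and $S(x)$ has at most $16d\lambda$ edges at each agent.

All terms in Lemma~\ref{lem:entropy} are nonnegative, so the non-pivots with $q_e<t_e/8$ have mass at most $U(x)/\ln8\le U(x)/2$. The edges with $t_e\le1/(4N)$ have mass at most $1/(4N)$ at each agent, since they are all counted in $t_e$ for the worst of them. Hence
\begin{equation}\label{eq:onepoint}
\sum_{e\in S(x)}x_e\ \ge\ \tfrac12U(x)-\tfrac14 .
\end{equation}

\emph{One fractional set for all points.} Let $\Sigma$ be the polytope of vectors $\sigma\in[0,1]^{E\setminus Z}$ whose entries sum to at most $16d\lambda$ at each agent. The indicator vector of $S(x)$ lies in $\Sigma$. By the minimax theorem and \eqref{eq:onepoint},
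\[
\max_{\sigma\in\Sigma}\ \min_{x\in P}\ \sum_{e\notin Z}\big(\sigma_e-\tfrac12\big)x_e\ =\ \min_{x\in P}\ \max_{\sigma\in\Sigma}\ \sum_{e\notin Z}\big(\sigma_e-\tfrac12\big)x_e\ \ge\ -\tfrac14 .
\]
Replacing the inner minimum on the left by its dual gives a linear program of polynomial size. Solve it to obtain an optimal $\sigma$.

\emph{Rounding.} Let $S=\{e:\sigma_e\ge1/8\}$. This set has at most $128d\lambda$ edges at each agent. Let $m$ be stable with $\deg(m)\le d$, and suppose that $u=|m\setminus Z|\ge1$. By Lemma~\ref{lem:inP} and the choice of $\sigma$,
\[
\frac u4\ \le\ \frac u2-\frac14\ \le\ \sum_{e\in m\setminus Z}\sigma_e\ \le\ |m\cap S|+\frac{u-|m\cap S|}{8}.
\]
Rearranging gives $|m\cap S|\ge u/7$.
\end{proof}

Let $J=\lfloor7\ln N\rfloor+1$. A matching has at most $N$ edges and $N(6/7)^J<1$, which gives the following.

\begin{corollary}\label{cor:all}
Start from $Z=\emptyset$ and add the set $S$ of Theorem~\ref{thm:hit} to the pivots, $J$ times in succession. Then $Z$ contains every stable matching $m$ with $\deg(m)\le d$.
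\end{corollary}

\section{A Pivot DA Algorithm}\label{sec:alg}

Creating a pivot can require $K-1$ comparisons. However, at most $2j$ of the other arms lie within $j\Delta$ of the pivot, so only a few of these comparisons are expensive. Algorithm~\ref{alg:locate} exploits this by successive elimination \citep{evendar}. For an error probability $\alpha\in(0,1)$ and a level $\ell\ge0$, let
\[
n_\ell=\big\lceil 2\cdot4^\ell\ln\big(4NK(\ell+1)^2/\alpha\big)\big\rceil,
\]
and let $\hat\mu^{\ell}_e$ be the average of the first $n_\ell$ rewards of edge $e$. Samples are kept across calls.

\begin{algorithm}[h]\small
\KwIn{a degree bound $d$ and a set $S\subseteq E_d$.}
$\mathcal C\gets$ all pairs $\{e,f\}$ of distinct edges at a common agent, with $e\in S$ and $f\in E_d$\;
\For{$\ell=0,1,2,\dots$ until $\mathcal C=\emptyset$}{
In one batch, bring every edge that occurs in $\mathcal C$ up to $n_\ell$ samples\;
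Remove from $\mathcal C$ each pair with $|\hat\mu^\ell_e-\hat\mu^\ell_f|>2^{1-\ell}$, and record its empirical order\;
}
\caption{Locating new pivots}\label{alg:locate}
\end{algorithm}

Once the pivots are in place, a matching is computed without further samples by the following \emph{cautious DA}. Arms propose down their lists within $E_d$. An agent rejects every non-pivot. She also rejects a pivot if she has received, at any time, a proposal from a strictly better block. She therefore holds at most one edge. Let $m$ be the set of edges held at the end. We \emph{accept} $m$ if $\deg(m)\le d$ and every agent with an edge in $Y(m)$ is matched.

\begin{lemma}\label{lem:cautious}
An accepted matching is stable. If $d\ge d^*$ and $\um\subseteq Z$, then cautious DA produces $\um$ and accepts it.
\end{lemma}

\begin{proof}
Suppose that $m$ is accepted. By (F3), all edges of $Y(m)$ were proposed. Each agent with such an edge holds a pivot and has received no proposal from a better block. A pivot is alone in its block, so it is her best proposal. Thus $m$ is stable by (F1).

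Now let $d\ge d^*$ and $\um\subseteq Z$. Until an edge of $\um$ is rejected, all proposals lie in $Y(\um)$. The first rejection of an edge of $\um$ would therefore contradict (F1), so no such rejection occurs. It follows that $Y(m)\subseteq Y(\um)$ and $|m|\ge|\um|$. Every agent with an edge in $Y(m)$ is matched in $\um$, so there are at most $|\um|\le|m|$ such agents. They include the $|m|$ agents matched in $m$, and hence all of them are matched in $m$. So $m$ is accepted, and is stable. Every arm weakly prefers it to $\um$, which forces $m=\um$.
\end{proof}

Algorithm~\ref{alg:main} combines these steps and doubles its guess of the envy degree. If its recorded comparisons ever become inconsistent, it stops with an arbitrary output.

\begin{algorithm}[h]\small
\KwIn{the arms' lists and an error probability $\alpha$.}
Sample every edge $n_0$ times\;
\For{$d=1,2,4,\dots$}{
$Z\gets\emptyset$\;
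\For{$j=1,\dots,J$}{
Compute the set $S$ of Theorem~\ref{thm:hit}\;
Run Algorithm~\ref{alg:locate} on $S$, set $Z\gets Z\cup S$, and update the blocks\;
}
Run cautious DA, and \Return its matching if it is accepted\;
}
\caption{Pivot arm-DA algorithm}\label{alg:main}
\end{algorithm}

\subsection{Round Complexity}

Let $\Lambda=\ln\big(K\ln(3+1/\Delta)/\alpha\big)$.

\begin{theorem}[Round complexity of pivot arm-DA]\label{thm:main}
In every market with known arms' lists, minimum gap $\Delta$ and envy degree $d^*$, with probability at least $1-\alpha$, Algorithm~\ref{alg:main} returns $\um$ after
\[
O\Big(\Big(K+\frac{d^*\log^2N}{\Delta^2}\Big)\Lambda\Big)
\]
rounds, arranged in $O\big(\log(2d^*)\log N\log(2+1/\Delta)\big)$ batches. The algorithm is deterministic, and its running time is polynomial in $K$ and the number of rounds.
\end{theorem}

\begin{proof}
By the subgaussian tail bound, $|\hat\mu^\ell_e-\mu_e|>2^{-\ell}$ has probability at most
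\[
2\exp(-n_\ell4^{-\ell}/2)\le\frac{\alpha}{2NK(\ell+1)^2}.
\]
By a union bound, with probability at least $1-\alpha$ we have
\begin{equation}\label{eq:good}
|\hat\mu^\ell_e-\mu_e|\le2^{-\ell}\qquad\text{for all edges $e$ and all }\ell\ge0 .
\end{equation}
Assume \eqref{eq:good} from now on.

We first check the output. Every recorded comparison is correct. By Lemma~\ref{lem:cautious} and (F2), no matching is accepted while $d<d^*$. At the first guess $d\ge d^*$, Corollary~\ref{cor:all} gives $\um\subseteq Z$, and $\um$ is returned by Lemma~\ref{lem:cautious}.

We next count rounds. Line 1 takes at most $Kn_0=O(K\Lambda)$ rounds, after which level $0$ needs no new samples. Consider a call of Algorithm~\ref{alg:locate} and a level $\ell\ge1$. A pair that survives level $\ell-1$ has empirical difference at most $4\cdot2^{-\ell}$. By \eqref{eq:good}, its true difference is at most $8\cdot2^{-\ell}$. Thus level $\ell$ is reached only if $\rho_\ell:=8\cdot2^{-\ell}/\Delta\ge1$, and in that case $n_\ell=O(4^\ell\Lambda)$.

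An agent's utilities are at least $\Delta$ apart, so each edge of $S$ belongs to at most $2\rho_\ell$ surviving pairs. Each agent therefore has at most $128d\lambda\cdot3\rho_\ell$ edges to sample at this level. Each arm has at most $d$. By K\H{o}nig's theorem, the level takes
\[
O(d\lambda\rho_\ell n_\ell)=O\big(d\lambda\Lambda\,2^\ell/\Delta\big)
\]
rounds. Summing over the levels with $2^\ell\le8/\Delta$ gives $O(d\lambda\Lambda/\Delta^2)$ rounds and $O(\log(2+1/\Delta))$ batches per call. There are $J$ calls per guess and $O(\log(2d^*))$ guesses, and the guesses sum to less than $4d^*$. This proves both bounds. The linear programs, the edge colorings and cautious DA all take polynomial time.
\end{proof}

\begin{corollary}\label{cor:bounded}
If all utilities lie in $[0,1]$, the bound of Theorem~\ref{thm:main} is $O(d^*\Lambda\log^2N/\Delta^2)$. For a horizon $T\ge2$, run Algorithm~\ref{alg:main} with $\alpha=1/T$ and then repeat its output. The expected number of rounds with an unstable matching is
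\[
O\Big(\frac{d^*\log^2N\,\log(KT/\Delta)}{\Delta^2}\Big).
\]
The same bound holds for each agent's expected regret relative to $\um$, where being unmatched has utility $0$.
\end{corollary}

\begin{proof}
We have $(K-1)\Delta\le1$, so $K\le2/\Delta\le2/\Delta^2$. Each round contributes at most $1$ to either quantity, and a round in which $\um$ is played contributes $0$. The failure event contributes at most $\alpha T=1$ in expectation.
\end{proof}

\begin{remark}
The samples reveal more than one matching. For any fixed $d$, Line 1 and the inner loop take $\tilde O(K+d/\Delta^2)$ rounds. Afterwards, on the event \eqref{eq:good}, a matching $m$ with $\deg(m)\le d$ is stable if and only if $m\subseteq Z$ and the recorded comparisons confirm (F1). So the platform has identified all stable matchings with $\deg(m)\le d$, of which there may be exponentially many.
\end{remark}

\subsection{Lower Bound}

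The next theorem shows that the term $d^*/\Delta^2$ is necessary in the worst case. For $\Delta\le1/N$, its utilities lie in $[0,1]$, so it matches the bound on rounds in Corollary~\ref{cor:bounded} up to logarithmic factors.

\begin{theorem}\label{thm:lb}
Let $2\le d\le N=K$, $\Delta>0$ and $\alpha\le1/4$. Consider markets with complete lists, unit-variance Gaussian rewards, utilities in $[0,N\Delta]$, minimum gap at least $\Delta$, and $d^*\le d$. If an algorithm outputs a stable matching within $T$ rounds with probability at least $1-\alpha$ in each of these markets, then
\[
T\ \ge\ \frac{d-1}{2\Delta^2}\,\ln\frac1{2.4\alpha}.
\]
\end{theorem}

\begin{proof}
For $i<N$, let the list of $b_i$ begin with $a_i,a_N$. Let the list of $b_N$ begin with $a_1,\dots,a_{d-1},a_N$. Each agent has the utilities $0,\Delta,\dots,(N-1)\Delta$ in some order. Agent $a_i$ ranks $b_i$ first and, if $i<N$, ranks $b_N$ second. The only stable matching is $m_0=\{(a_i,b_i):i\le N\}$, and $\deg(m_0)=d$.

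For $i<d$, form another market by raising $\mu_{a_i,b_N}$ by $2\Delta$. There $m_0$ is unstable, and DA assigns $b_N$ to $a_i$ and $b_i$ to $a_N$. This market also belongs to the class. It differs from the first in a single reward distribution, with Kullback--Leibler divergence $2\Delta^2$.

The event that $m_0$ is output within $T$ rounds has probability at least $1-\alpha$ in the first market and at most $\alpha$ in the second. Let $T_i$ be the expected number of samples of $(a_i,b_N)$ during these rounds in the first market. The change-of-measure inequality of \citet[Lemma 1]{kcg} bounds the binary relative entropy $\mathrm{kl}$ between the two probabilities by the expected number of samples times the divergence. Thus
\[
2\Delta^2T_i\ \ge\ \mathrm{kl}(1-\alpha,\alpha)\ \ge\ \ln\frac1{2.4\alpha}.
\]
Arm $b_N$ is sampled at most once per round, so $T\ge\sum_{i<d}T_i$.
\end{proof}

\section{Noise-Free Rewards: A Cube-Root Law}\label{sec:exact}

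The term $K$ in Theorem~\ref{thm:main} pays for a first look at every edge, and it dominates when the gaps are large. To isolate this cost, we now assume that a single sample reveals $\mu_e$ exactly. A round is then a set of simultaneous interviews, and $\um$ can be verified in $d^*$ rounds. Throughout this section, the algorithm is given an integer $d$ with $d^*\le d\le K$.

\subsection{A Shadow DA Algorithm}

Let $r=d(K\ln K)^{1/3}$ and $R=2d(K/\ln^2K)^{1/3}$, so that $r\ge d$ and $R\ge2d$. Call an agent \emph{heavy} if she has more than $r$ edges in $E_d$, and \emph{light} otherwise. The number $H$ of heavy agents is at most $Kd/r$. We first sample all edges of $E_d$ at light agents, which takes at most $r$ rounds.

To choose samples at heavy agents, we maintain a simulated \emph{shadow run} of arm-proposing DA on $E_d$. Light agents behave as usual. A proposal to a heavy agent \emph{waits} until we decide to \emph{push} it, which means that we treat it as rejected. Initially and after each push, the run continues until every arm is held by a light agent, is waiting, or has no edges left. Let $W$ be the set of waiting edges at such a moment, and write $Y=Y(\um)$.

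The shadow run does not use the heavy agents' utilities, so it costs no rounds. A push frees a single arm, and therefore creates at most one new waiting edge.

\begin{lemma}\label{lem:shadow}
Every state of the shadow run has the following properties.
\begin{itemize}
\item[(i)] Until the true DA proposes along an edge of $W$, it uses only pushed edges and edges of $E_d$ at light agents.
\item[(ii)] $|W\setminus Y|\le H$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), we show by induction that each of these true proposals was also made in the shadow run. This is clear for first choices. Any other proposal lies in $Y\subseteq E_d$ and follows the true rejection of the preceding edge $e\notin W$ of the same arm. If $e$ is at a heavy agent, it was pushed. If it is at a light agent, the better proposal that caused its rejection was also made in the shadow run. In both cases the shadow run rejected $e$ and made the next proposal. Finally, a shadow proposal to a heavy agent is either pushed or waiting.

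For (ii), call an arm \emph{late} if its edge in $\um$ has been rejected in the shadow run. An arm that has proposed outside $Y$ is late. Suppose that $b$ is late and that its partner $a$ in $\um$ is light. Then $a$ holds an arm that she prefers to $b$. By (F1), the held edge is outside $Y$, so the held arm is late too. This maps the late arms with light partners injectively into the late arms that are held. At most $H$ arms have heavy partners, so at most $H$ late arms are not held. Each edge of $W\setminus Y$ belongs to a different one of these arms.
\end{proof}

By (i), only the edges of $W\cap Y$ can stall the true DA. Algorithm~\ref{alg:shadow} first makes this set small by stopping the shadow run at random places, and then removes its edges one at a time. The stopping probabilities
\[
w_j=\min\{1,(1+1/R)^j/R\}
\]
grow exponentially with congestion, an idea from online routing \citep{aap}.

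\begin{algorithm}[h]\small
\KwIn{the arms' lists and a bound $d\ge d^*$.}
Sample the edges of $E_d$ at light agents, and start the shadow run\;
\While{some waiting edge $e$ has not been examined}{
Let $j$ be the number of edges pushed so far at the agent of $e$\;
Examine $e$: leave it waiting with probability $w_j$, and otherwise push it\;
}
Sample all pushed edges\;
\While{the true DA, run on the sampled utilities, proposes along some $e_0\in W$}{
Compute the maximal sequence $e_0,e_1,\dots$ in which pushing $e_i$ would create the waiting edge $e_{i+1}$\;
\eIf{no agent occurs $2d$ times in $e_1,e_2,\dots$}{
Push and sample the whole sequence\;
}{
Take the first agent to reach $2d$ occurrences, and choose $e_i$ uniformly among those $2d$ edges\;
Push and sample $e_0,\dots,e_{i-1}$\;
}
}
\Return the outcome of the true DA\;
\caption{Shadow arm-DA algorithm}\label{alg:shadow}
\end{algorithm}

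\begin{theorem}\label{thm:shadow}
With noise-free rewards and $d^*\le d\le K$, Algorithm~\ref{alg:shadow} always returns $\um$, and its expected number of rounds is $O\big(d(K\log K)^{1/3}\big)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shadow}(i), the true DA can be simulated as stated. Each iteration of the second loop pushes a new edge, so the algorithm terminates with $\um$.

Consider the first loop, and let $j_a$ be the number of edges it pushes at a heavy agent $a$. A push requires $w_j<1$. Hence $j_a\le2R\ln R+1$, and the pushed edges can be sampled in at most $2R\ln R+1$ rounds. Summing a geometric series also gives
\begin{equation}\label{eq:geom}
w_{j_a}\ \le\ \frac{(1+1/R)^{j_a}}R\ =\ \frac1R\Big(1+\sum_{j<j_a}w_j\Big).
\end{equation}
Let $w(e)$ be the probability used when $e$ is examined, and set $w(e)=0$ if it never is. At the end of the loop, $\Pr(e\in W)=\Ex[w(e)]$. Let $\Phi=\Ex|W\cap Y|$ at that moment. Each heavy agent $a$ has at most $d$ edges in $Y$, and each of them has $w(e)\le w_{j_a}$. By \eqref{eq:geom} and Lemma~\ref{lem:shadow}(ii),
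\[
\Phi\ \le\ d\,\Ex\sum_{a\text{ heavy}}w_{j_a}\ \le\ \frac dR\Big(H+\Ex\sum_ew(e)\Big)\ =\ \frac dR\big(H+\Ex|W|\big)\ \le\ \frac dR(2H+\Phi).
\]
Since $R\ge2d$, we get $\Phi\le4Hd/R$.

An iteration of the second loop removes $e_0\in Y$ from $W$ and adds at most one edge. An added edge is uniform among $2d$ distinct edges of one agent, at most $d$ of which lie in $Y$. Thus $|W\cap Y|$ never increases, and it drops by one with conditional probability at least $1/2$. The expected number of iterations is therefore at most $2\Phi$. Each iteration samples at most $2d$ edges per agent and $d$ per arm, so it takes at most $2d$ rounds. Using $H\le Kd/r$, the expected total is at most
\[
r+2R\ln R+1+\frac{16Kd^3}{rR}\ =\ O\big(d(K\log K)^{1/3}\big).\qedhere
\]
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:cube}
There is a constant $c>0$ with the following property. Let $N=K\ge33^3$ and $3\le d\le N^{1/3}$. There are complete lists for the arms and a distribution over utility profiles, each with $\Delta\ge1$ and $d^*\le d$, on which every algorithm that uses at most $c\,dN^{1/3}$ noise-free rounds outputs a stable matching with probability less than $1/2$.
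\end{theorem}

We embed a pointer-chasing problem, in the spirit of \citet{nw}, into a single rejection chain. Let $k=\lfloor N^{1/3}\rfloor-1\ge32$, $p=d-2\le k$, and $L=kp$. The indices $s,u,v,i$ range over $\{1,\dots,k\}$, and $s$ is called the \emph{stage}.

\paragraph{Participants and lists.}
The agents are \emph{hubs} $h_{s,v}$, \emph{homes} $g_{s,u,i}$, and one more agent $a^\circ$. The arms are \emph{holders} $c_{s,v}$, \emph{relays} $b_{s,u,i}$, and one more arm $b^\circ$. Their lists begin as follows and continue in any fixed order:
\begin{align*}
b^\circ&:\ g_{1,1,1},\\
b_{s,u,i}&:\ g_{s,u,i}\succ h_{s,i}\succ h_{s,i+1}\succ\dots\succ h_{s,i+p-1}\succ g_{s,u,i+1},\\
c_{s,v}&:\ h_{s,v}\succ g_{s+1,v,1}.
\end{align*}
The second index of a hub is taken modulo $k$. The entry $g_{s,u,k+1}$ is omitted, and $g_{k+1,v,1}$ stands for $a^\circ$. This uses $k^3+k^2+1\le N$ participants on each side. The rest form pairs that rank each other first.

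\paragraph{Tracks and marks.}
\emph{Track} $(s,u)$ is the set of the $L$ displayed edges between the relays $b_{s,u,1},\dots,b_{s,u,k}$ and the hubs. It has $p$ edges at each hub of stage $s$. Independently in each stage, choose uniformly a set of $k$ \emph{marked} edges with exactly one on each track and one at each hub. The \emph{true path} starts with track $(1,1)$. If the mark of its track in stage $s<k$ is at $h_{s,v}$, it continues with track $(s+1,v)$.

\paragraph{Utilities.}
A hub values its holder at $0$ and the relay on its marked edge at $1$. A home values the relay that ranks it first at $0$. It values at $1$ the other arm whose displayed list contains it, if there is one. Number the arms $1,\dots,K$. In all remaining cases, an agent values arm number $j$ at $-j$, except that each leftover agent values her paired arm at $0$. Thus $\Delta\ge1$, and a sample reveals only whether a track edge is marked.

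\medskip
The following lemma is proved in Appendix~\ref{app:chase}.

\begin{lemma}\label{lem:chase}
An algorithm that uses at most $L/1000$ rounds, and then names one edge in each stage, names all $k$ marks of the true path with probability less than $1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $m$ be stable. Every hub has utility at least $0$ in $m$, because its holder ranks it first. Hence $m$ contains no unmarked track edge.

We follow the true path. Arm $b^\circ$ and home $g_{1,1,1}$ rank each other first, so they are matched. Suppose that a relay on the path, at or before the mark of its track, has lost its home. If it has no marked edge, its best remaining option is the next home. That home ranks it first, so they are matched, and the next relay loses its home. If the relay has the marked edge, its best remaining option is the hub $h_{s,v}$ of that edge, and they are matched for the same reason. For $s<k$, the holder $c_{s,v}$ must then be matched to $g_{s+1,v,1}$, and the argument continues in the next stage.

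Thus $m$ contains exactly one edge of each track on the true path, namely its mark. These marks can be read off $m$ stage by stage. By Lemma~\ref{lem:chase}, an algorithm that uses at most $L/1000=\Omega(dN^{1/3})$ rounds finds a stable matching with probability less than $1/2$.

It remains to bound the envy degree. In DA, all arms other than $b^\circ$ have distinct first choices. The proposal of $b^\circ$ starts the chain just described, which ends at $a^\circ$. An arm makes at most $p+2$ proposals, a hub receives at most $p+1$, and any other agent receives at most two. Hence $d^*\le p+2=d$.
\end{proof}

\begin{remark}
Exact rewards are subgaussian, and these markets have $\Delta\ge1$. So the additive term in Theorem~\ref{thm:main} cannot be made polylogarithmic for unbounded utilities. Theorem~\ref{thm:cube} also contrasts with the sequential setting, where finding a stable matching takes no more exact queries than certifying one \citep{rastegari,bampis}.
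\end{remark}

\section{Conclusion and Future Work}

When the arms' preferences are known and the agents' utilities are bounded and $\Delta$-separated, the worst-case time to learn a stable matching is governed by the envy degree. The size of the market enters only through logarithms, and the length of the rejection chains does not enter at all. The reason is that placing one arm within an agent's ranking costs little more than one close comparison, and that few such placements suffice.

Several limitations remain. The envy degree is at least $N$ when the arms have complete lists and either share a masterlist or outnumber the agents. Our bound is then no better than $N/\Delta^2$. Our lower bounds concern classes of markets, and individual markets can be easier. Pivot arm-DA may also use more samples in total than AE arm-DA, and we have not optimized its constants or tested it empirically. For unbounded utilities, the optimal number of rounds between the regimes $\Delta\ge1$ and $\Delta\le\sqrt{d^*/K}$ is open. It would also be interesting to extend the entropy inequality to markets in which both sides are learning.

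\begin{thebibliography}{99}\small

\bibitem[Athanasopoulos et~al.(2025)]{agd25}
A.~Athanasopoulos, A.-M. George, and C.~Dimitrakakis. Probably correct optimal stable matching for two-sided markets under uncertainty. In \emph{AAMAS}, 2025.

\bibitem[Athanasopoulos et~al.(2026)]{agd26}
A.~Athanasopoulos, A.-M. George, and C.~Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.

\bibitem[Awerbuch et~al.(1993)]{aap}
B.~Awerbuch, Y.~Azar, and S.~Plotkin. Throughput-competitive on-line routing. In \emph{FOCS}, 1993.

\bibitem[Babaioff et~al.(2026)]{babaioff}
M.~Babaioff, R.~Gil, and A.~Romm. Efficient interview scheduling for stable matching. arXiv:2602.20358, 2026.

\bibitem[Bampis et~al.(2024)]{bampis}
E.~Bampis, K.~Dogeas, T.~Erlebach, N.~Megow, J.~Schl\"oter, and A.~Trehan. Competitive query minimization for stable matching with one-sided uncertainty. In \emph{APPROX}, 2024.

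\bibitem[Basu(2025)]{basu}
S.~Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.

\bibitem[Das and Kamenica(2005)]{das}
S.~Das and E.~Kamenica. Two-sided bandits and the dating market. In \emph{IJCAI}, 2005.

\bibitem[Even-Dar et~al.(2006)]{evendar}
E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.

\bibitem[Feder et~al.(2000)]{fmp}
T.~Feder, N.~Megiddo, and S.~Plotkin. A sublinear parallel algorithm for stable matching. \emph{Theoretical Computer Science}, 233, 2000.

\bibitem[Gale and Shapley(1962)]{gs}
D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69, 1962.

\bibitem[Hosseini et~al.(2024)]{hrz}
H.~Hosseini, S.~Roy, and D.~Zhang. Putting Gale \& Shapley to work: Guaranteeing stability through learning. In \emph{NeurIPS}, 2024. arXiv:2410.04376.

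\bibitem[Irving(1994)]{irving}
R.~W. Irving. Stable marriage and indifference. \emph{Discrete Applied Mathematics}, 48, 1994.

\bibitem[Kaufmann et~al.(2016)]{kcg}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.

\bibitem[Kong and Li(2023)]{kongli}
F.~Kong and S.~Li. Player-optimal stable regret for bandit learning in matching markets. In \emph{SODA}, 2023.

\bibitem[Kong et~al.(2024)]{kwl}
F.~Kong, Z.~Wang, and S.~Li. Improved analysis for bandit learning in matching markets. In \emph{NeurIPS}, 2024.

\bibitem[Liu et~al.(2020)]{liu}
L.~T. Liu, H.~Mania, and M.~I. Jordan. Competing bandits in matching markets. In \emph{AISTATS}, 2020.

\bibitem[McVitie and Wilson(1971)]{mw}
D.~G. McVitie and L.~B. Wilson. The stable marriage problem. \emph{Communications of the ACM}, 14, 1971.

\bibitem[Nisan and Wigderson(1993)]{nw}
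N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22, 1993.

\bibitem[Ostrovsky and Rosenbaum(2015)]{or}
R.~Ostrovsky and W.~Rosenbaum. Fast distributed almost stable matchings. In \emph{PODC}, 2015.

\bibitem[Pagare et~al.(2025)]{pagare}
T.~Pagare, A.~Bandyopadhyay, and S.~Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.

\bibitem[Rastegari et~al.(2013)]{rastegari}
B.~Rastegari, A.~Condon, N.~Immorlica, and K.~Leyton-Brown. Two-sided matching with partial information. In \emph{EC}, 2013.

\bibitem[Roth et~al.(1993)]{rrv}
A.~E. Roth, U.~G. Rothblum, and J.~H. Vande~Vate. Stable matchings, optimal assignments, and linear programming. \emph{Mathematics of Operations Research}, 18, 1993.

\bibitem[Teo and Sethuraman(1998)]{ts}
C.-P. Teo and J.~Sethuraman. The geometry of fractional stable matchings and its applications. \emph{Mathematics of Operations Research}, 23, 1998.

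\bibitem[Zhang et~al.(2022)]{zhang}
Y.~Zhang, S.~Wang, and Z.~Fang. Matching in multi-arm bandit with collision. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Omitted technical lemmas from Section~\ref{sec:exact}}\label{app:chase}

We prove Lemma~\ref{lem:chase}. By fixing its random choices, we may assume that the algorithm is deterministic. It runs for $T\le\varepsilon L$ rounds, where $\varepsilon=1/1000$.

A \emph{query} is a sample of a track edge. It is \emph{positive} if the edge is marked and \emph{negative} otherwise. We process the queries of each round one at a time, in \emph{decreasing} order of stage. A stage has $k$ hubs, so it receives at most $k$ queries per round.

We give the algorithm extra information. Every track starts out \emph{closed}. It becomes \emph{open}, and its mark is disclosed, as soon as it has received a positive query or at least $L/8$ negative ones. Repeated queries and queries on open tracks carry no information and are ignored. A hub is \emph{free} if its marked edge has not been disclosed. We \emph{halt} the process as soon as some stage has more than $k/4$ open tracks.

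\begin{lemma}\label{lem:switch}
At any moment before halting, each edge of a closed track is marked with conditional probability at most $2/L$. This includes the moment just before a disclosure caused by negative queries.
\end{lemma}

\begin{proof}
Consider the bipartite multigraph formed by the closed tracks of the stage, its free hubs, and the unqueried edges between them. It has $k'\ge3k/4$ vertices on each side. Given the history, the undisclosed marks form a uniform perfect matching of this multigraph. Edges outside it have probability zero.

Fix an edge $e$ of the multigraph, between track $u$ and hub $v$. Let $\nu(u)\le L/8+1$ and $\nu(v)\le T$ be their numbers of negative queries. Given a perfect matching $M$ that contains $e$, a \emph{switch} chooses another edge $e'\in M$, say between $u'$ and $v'$. It replaces $e$ and $e'$ by an unqueried edge between $u$ and $v'$ and an unqueried edge between $u'$ and $v$.

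If these two pairs have had $i$ and $j$ negative queries, there are $(p-i)(p-j)\ge p^2-pi-pj$ choices. Summing over $e'$, the number of switches from $M$ is at least
\[
p\big[(k'-1)p-\nu(u)-\nu(v)\big]\ \ge\ pL\Big(\frac34-\frac1{32}-\frac18-\frac1{32}-\varepsilon\Big)\ \ge\ \frac{pL}2,
\]
where we used $L\ge k\ge32$. The result of a switch determines $u'$ and $v'$, and leaves at most $p$ possibilities for $e'$. So each perfect matching arises from at most $p$ switches. It follows that at most a $2/L$ fraction of the perfect matchings contain $e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chase}]
Give a track weight $1$ for a positive query and weight $8/L$ for each negative query. An open track then has weight at least $1$. By Lemma~\ref{lem:switch}, each query adds at most $10/L$ in conditional expectation. There are at most $k^2T$ queries, so the expected total weight is at most $10\varepsilon k^2$.

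\emph{Halting is unlikely.} Negative queries add weight at most $8kT/L<k/8$ to a stage. Halting therefore requires at least $j=\lceil k/8\rceil$ positive queries in one stage. By Lemma~\ref{lem:switch} and a union bound, this has probability at most
\[
k\binom{kT}{j}\Big(\frac2L\Big)^{j}\ \le\ k\,(16\mathrm e\varepsilon)^{k/8}\ \le\ k\,2^{-k/2}\ <\ 0.01 .
\]

\emph{The known path gains little weight.} The \emph{frontier} is the first closed track on the true path. The \emph{known path} is the part of the true path up to and including the frontier, or the whole true path if there is no frontier. Both are determined by the history. The known path gains weight in two ways: the frontier is queried, or tracks that already carry weight join the path.

Since stages are processed in decreasing order, only one track per round is queried while it is the frontier. There are thus at most $kT$ such queries, and the first way contributes at most $10\varepsilon k$ in expectation.

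For the second way, let $s<k$. The \emph{chain} of $(s,v)$ consists of track $(s+1,v)$ and all tracks reached from it by following disclosed marks. Its weight never decreases. These are the tracks that join the known path if the frontier's mark is found at $h_{s,v}$. That can happen only at a \emph{chance} of $(s,v)$, by which we mean a moment when the frontier is in stage $s$, hub $h_{s,v}$ is free, and one of the following is about to occur.
\begin{itemize}
\item An edge between the frontier and $h_{s,v}$ is queried. This happens at most $p$ times, and each query is positive with conditional probability at most $2/L$.
\item The frontier's mark is disclosed because of negative queries. This happens at most once, and the mark is at $h_{s,v}$ with conditional probability at most $2p/L$.
\end{itemize}
Let $D_{s,v}$ be the weight of the chain at the last chance of $(s,v)$, or $0$ if there is no chance. At each chance, the chain's weight is determined by the history and is at most $D_{s,v}$. The conditional probabilities above sum to at most $4p/L=4/k$. Hence the second way contributes at most $(4/k)\,\Ex\sum_{s,v}D_{s,v}$ in expectation.

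We claim that no track is counted in two of the quantities $D_{s,v}$. From a given track, follow disclosed marks backward as far as possible. The route is unique, because each hub has one mark. The track is counted in $D_{s,v}$ only if, at the last chance of $(s,v)$, this route ends at track $(s+1,v)$ while the frontier is in stage $s$. Over time, the end of the route can move only to earlier stages, and the frontier can move only to later ones. So this occurs for at most one pair $(s,v)$.

Consequently, $\sum_{s,v}D_{s,v}$ is at most the total weight, and the second way contributes at most $40\varepsilon k$ in expectation. The known path ends with expected weight at most $50\varepsilon k$.

\emph{Conclusion.} If all $k$ tracks of the true path are open, the known path has weight at least $k$. By Markov's inequality, this has probability at most $50\varepsilon=0.05$. If the process has not halted and a frontier remains, the algorithm names the frontier's mark with conditional probability at most $2/L\le1/16$, by Lemma~\ref{lem:switch}. Its success probability is therefore at most $0.01+0.05+1/16<1/2$.
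\end{proof}

\end{document}
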